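\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\fs}[1]{f^{(\sigma_{#1})}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{A short proof of the termination of policy iteration for multichain stochastic games with mean payoff and perfect information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the policy iteration algorithm of Cochet-Terrasson and Gaubert for zero-sum stochastic games with mean payoff, perfect information and finitely many states and actions. Akian, Cochet-Terrasson, Detournay and Gaubert proved that it terminates, with no irreducibility assumption, by means of the spectral theory of convex monotone maps. We give a short, self-contained proof of their theorem. As long as the mean payoff stays constant, the current relative value is the greatest sub-harmonic vector of the current strategy lying below one fixed vector. It is therefore a function of the strategy, and since it decreases, no strategy can return. The argument needs neither critical graphs, nor Markov chains, nor convexity. A separate short argument covers the practical form of the algorithm, which is stated in terms of critical nodes.

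\medskip
\noindent\emph{\textup{2020} Mathematics Subject Classification}: 91A15; 47H09; 90C40.
\end{abstract}

\section{Introduction}

\paragraph{The mean payoff problem for multichain games}
A zero-sum stochastic game with perfect information, state space $[n]=\{1,\dots,n\}$ and nonempty finite action sets $A_i,B_i$ is described by its Shapley operator $f:\R^n\to\R^n$,
\begin{equation}\label{shapley}
f_i(x)=\min_{a\in A_i}\ \max_{b\in B_i}\ \bigl(P_i^{ab}x+r_i^{ab}\bigr),\qquad i\in[n].
\end{equation}
When the actions $a$ and $b$ are played in state $i$, the minimizer pays $r_i^{ab}$, and the stochastic row vector $P_i^{ab}$ is the law of the next state. To solve the game with mean payoff, one looks for an \emph{invariant half-line}, that is, for vectors $\eta,v$ such that $f(t\eta+v)=(t+1)\eta+v$ for all large $t$. Then $\eta$ is the mean payoff vector, $v$ is called a \emph{relative value}, and optimal strategies can be read off from $(\eta,v)$; see~\cite[Th.~2.1]{AGH}. We make no irreducibility assumption (the \emph{multichain} case). So $\eta_i$ may depend on $i$, and $v$ need not be unique up to a constant.

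\paragraph{Earlier policy iteration algorithms}
For one player, multichain policy iteration goes back to Howard~\cite{How} and to Denardo and Fox~\cite{DF}. Hoffman and Karp~\cite{HK} treated two player games under an irreducibility assumption. Without that assumption, an iteration may be \emph{degenerate}, meaning that it leaves the mean payoff unchanged, and a careless choice of the next relative value may then produce a cycle. For deterministic games, Cochet-Terrasson, Gaubert and Gunawardena~\cite{GG,CGG} made this choice with a max-plus spectral projector. Cochet-Terrasson and Gaubert~\cite{CG} extended the method to stochastic games, using the nonlinear projector of Akian and Gaubert~\cite{AG}. Other ways of dealing with degeneracy, which lead to other algorithms, appear in~\cite{BR,AGH}.

The termination of the algorithm of~\cite{CG} was proved by Akian, Cochet-Terrasson, Detournay and Gaubert~\cite[Th.~7]{ACDG}. Their proof follows the set of \emph{critical nodes} of the current strategy, which is defined through the final classes of subgradient matrices. It shows that this set shrinks during degenerate iterations, that the relative value does not move on it, and that a relative value is determined by its restriction to it. These facts rest on the convex spectral theory of~\cite{AG}.

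\paragraph{A proof of termination by sub-harmonic minorants}
We prove the same theorem, for the same algorithm, without following any set of nodes. During a run of degenerate iterations, each strategy $\sigma$ defines an order preserving map $g^\sigma$, whose fixed points are the relative values of $\sigma$. Let $u$ be the relative value at the start of the run. We show that the relative value which the algorithm attaches to any strategy $\sigma$ of the run is
\begin{equation}\label{idea}
\max\{x\in\R^n\mid x\le u,\ x\le g^\sigma(x)\}.
\end{equation}
This vector does not depend on the path that led to $\sigma$. Since the relative value decreases at every step of the run, $\sigma$ cannot occur twice.

The main step is Lemma~\ref{lem-comp}, which is proved by taking the maximum of two vectors. Apart from Lemma~\ref{lem-comp}, the proof uses only three routine facts (Lemmas~\ref{lem-slope}, \ref{lem-red} and~\ref{lem-dec}), and it quotes no result. It does not use the convexity of the operators of the strategies, and it allows any improvement rule that changes an action only for a strictly better one. The bound on the number of iterations is the number of strategies, as in~\cite{ACDG}. All computations are assumed to be exact.

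\paragraph{Related arguments}
Termination because each strategy is evaluated by an extremal solution of its own equations is a familiar scheme in static analysis; see Gawlitza and Seidl~\cite{GS}, who work with order-concave maps, and Monniaux and Seidl~\cite[Lemma~1]{MS}. The closest earlier statement to Lemma~\ref{lem-comp} is due to Baldan, Eggert, K\"onig and Padoan~\cite[Lemma~3.12]{BEKP}: for nonexpansive maps over a complete MV-chain, an improvement which keeps tied actions increases the least fixed point. They derive it from their theory of approximations of such maps. For simple stochastic games, compare Auger, Badin de Montjoye and Strozecki~\cite[Prop.~18]{ABS}. Lemma~\ref{lem-comp} is an order-dual form of this principle for the maps $x\mapsto \min(u,g(x))$, and we do not claim the principle as new. These maps give the minimizer an option to stop, a device used for deterministic games by Bj\"orklund and Vorobyov~\cite{BV}. Taking the maximum of two subsolutions is the usual step of Perron's method. Our contribution is the observation that the algorithm of~\cite{CG} already computes~\eqref{idea}, together with a direct proof of the lemma.

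Section~\ref{sec-half} fixes the notation, Section~\ref{sec-red} proves the comparison lemma, and Section~\ref{sec-pi} states the algorithm and proves that it terminates. Section~\ref{sec-one} contains two complements on one player games, which the termination argument does not use. Section~\ref{sec-ex} gives an example.

\section{Shapley operators and invariant half-lines}\label{sec-half}

Vectors are ordered entrywise, and $x\vee y$ is the entrywise maximum. For $c\in\R$, the vector $x+c$ is obtained by adding $c$ to each entry of $x$. A map $g$ from $\R^n$ to $\R^n$ or to $\R$ is \emph{topical} if it is order preserving and additively homogeneous, the latter meaning that $g(x+c)=g(x)+c$. Then
\begin{equation}\label{top}
x\le y+c\implies g(x)\le g(y)+c,
\end{equation}
so $g$ is nonexpansive in the sup-norm. A map is \emph{polyhedral} if finitely many polyhedra, on each of which it is affine, cover $\R^n$. In that case $t\mapsto g(t\eta+x)$ is affine for $t$ large, for all $\eta$ and $x$. The operator~\eqref{shapley} is topical and polyhedral.

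A \emph{half-line} of \emph{slope} $\eta$ is a map $w(t)=t\eta+v$, considered for $t$ large. It is \emph{invariant} by $g$ if $g(w(t))=w(t+1)$ for $t$ large, and \emph{super-invariant} if $g(w(t))\le w(t+1)$ for $t$ large.

\begin{lem}\label{lem-slope}
Let $g$ be a topical self-map of $\R^n$ with an invariant half-line $w(t)=t\eta+v$.
\begin{enumerate}
\item[\rm(i)] The slope of every super-invariant half-line of $g$ is at least $\eta$. In particular, all invariant half-lines of $g$ have the same slope, denoted by $\chi(g)$.
\item[\rm(ii)] If $g$ is polyhedral, then for every $x\in\R^n$, the vector
\begin{equation}\label{gbar}
\bar g(x):=g(t\eta+x)-(t+1)\eta
\end{equation}
does not depend on $t$ for $t$ large.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $w'$ be super-invariant. Take $t_0$ large, and $c$ such that $w(t_0)\le w'(t_0)+c$. By~\eqref{top} and induction, $w(t_0+\ell)\le w'(t_0+\ell)+c$ for all integers $\ell\ge0$. Divide by $\ell$ and let $\ell\to\infty$.

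(ii) For $t$ large, the right-hand side of~\eqref{gbar} is affine in $t$. It equals $g(t\eta+x)-g(t\eta+v)+v$, so it is bounded, and hence constant.
\end{proof}

By~\eqref{gbar}, the map $\bar g$ is topical, it is convex if $g$ is, and its coordinate $\bar g_i$ depends only on $g_i$ and $\eta$. The half-line $t\eta+x$ is invariant by $g$ exactly when $\bar g(x)=x$, and super-invariant exactly when $\bar g(x)\le x$. In the notation of~\cite{ACDG}, $\bar g=\acute g_\eta-\eta$.

\section{Reduced super-harmonic vectors and sub-harmonic minorants}\label{sec-red}

Let $g$ be a topical self-map of $\R^n$. A vector $x$ is \emph{harmonic} if $g(x)=x$, \emph{super-harmonic} if $g(x)\le x$, and \emph{sub-harmonic} if $x\le g(x)$. The set of sub-harmonic minorants of a vector $u$ is
\[
\sS(g,u):=\{x\in\R^n\mid x\le u,\ x\le g(x)\}.
\]
We write $v=\max\sS(g,u)$ when $v$ belongs to this set and dominates all its elements.

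\begin{lem}\label{lem-red}
Let $g$ be a topical self-map of $\R^n$ which has a harmonic vector, and let $v$ be super-harmonic. Then $g^\omega(v):=\lim_{\ell\to\infty}g^\ell(v)$ exists and is harmonic, $g^\omega(v)\le g(v)$, and $g^\omega(v)=\max\sS(g,v)$.
\end{lem}
\begin{proof}
The iterates $g^\ell(v)$ are nonincreasing. They are bounded, since $g$ is nonexpansive and has a fixed point. So they converge, and by continuity their limit is harmonic. If $x\in\sS(g,v)$, then $x\le g^\ell(x)\le g^\ell(v)$ for all $\ell$.
\end{proof}

The map $g^\omega$ is the \emph{spectral projector} of~\cite{AG,CG,ACDG}, and $g^\omega(v)$ is the \emph{reduced} vector of $v$. The next lemma compares the sub-harmonic minorants of two maps.

\begin{lem}[Comparison]\label{lem-comp}
Let $g,h$ be topical self-maps of $\R^n$, and let $v=\max\sS(g,u)$. Assume that
\begin{equation}\label{switch}
\text{for every } i\in[n],\qquad h_i=g_i\quad\text{or}\quad h_i(v)<v_i .
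\end{equation}
Then $\sS(h,u)=\sS(h,v)$.
\end{lem}
\begin{proof}
Since $v\le u$, it suffices to show that every $x\in\sS(h,u)$ satisfies $x\le v$. Put $J=\{i\mid h_i(v)<v_i\}$, and let $c$ be the least nonnegative number such that $x_i\le v_i+c$ for all $i\in J$. Set
\[
y:=v\vee(x-c).
\]
We check that $y\in\sS(g,u)$. Clearly $y\le u$. If $y_i=v_i$, then $y_i\le g_i(v)\le g_i(y)$. Otherwise $y_i=x_i-c>v_i$, so $i\notin J$. Then $h_i=g_i$, and $y_i\le h_i(x)-c=g_i(x-c)\le g_i(y)$.

The maximality of $v$ now gives $y\le v$, that is, $x\le v+c$. Hence, for all $i\in J$,
\[
x_i\le h_i(x)\le h_i(v)+c<v_i+c .
\]
As $J$ is finite and $c$ is minimal, these strict inequalities force $c=0$.
\end{proof}

\section{Policy iteration for multichain games}\label{sec-pi}

\subsection{The theoretical algorithm}

Throughout this section,
\begin{equation}\label{min}
f_i=\min_{a\in A_i}f_i^a,\quad\text{with $A_i$ finite and nonempty, and $f_i^a:\R^n\to\R$ topical and polyhedral.}
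\end{equation}
In~\cite{CG,ACDG}, the maps $f_i^a$ are also assumed to be convex. This is exactly the case~\eqref{shapley} of games: a convex polyhedral map is the maximum of the affine maps with which it agrees on a nonempty open set, and if it is topical, their gradients are stochastic vectors.

A \emph{strategy} is an element $\sigma$ of $A_1\times\dots\times A_n$. Its operator $f^{(\sigma)}$ has coordinates $f^{(\sigma)}_i=f_i^{\sigma(i)}$. The following is Algorithm~1 of~\cite{ACDG}.

\begin{algo}[Cochet-Terrasson and Gaubert~\cite{CG}]\label{algo}\

\emph{Input}: a map $f$ of the form~\eqref{min}.

\emph{Output}: a strategy $\sigma$ and a half-line invariant by both $f$ and $f^{(\sigma)}$.
\begin{enumerate}
\item\label{s-init} Take any strategy $\sigma_0$ and any invariant half-line $w^{(0)}(t)=t\eta^{(0)}+v^{(0)}$ of $\fs{0}$. Put $k=0$.
\item\label{s-stop} If $w^{(k)}$ is invariant by $f$, return $\sigma_k$ and $w^{(k)}$.
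\item\label{s-imp} For each $i$, choose an action $\sigma_{k+1}(i)\in A_i$ minimizing $f_i^a(w^{(k)}(t))$ for $t$ large. The choice is \emph{conservative}: $\sigma_k(i)$ is kept whenever it is such a minimizer.
\item\label{s-val} Take any invariant half-line $t\eta^{(k+1)}+v'$ of $\fs{k+1}$. If $\eta^{(k+1)}\ne\eta^{(k)}$, put $v^{(k+1)}=v'$.
\item\label{s-deg} If $\eta^{(k+1)}=\eta^{(k)}$, the iteration is \emph{degenerate}. In that case put $v^{(k+1)}=h^\omega(v^{(k)})$, where $h=\overline{\fs{k+1}}$.
\item Put $w^{(k+1)}(t)=t\eta^{(k+1)}+v^{(k+1)}$, increase $k$ by one, and return to Step~\ref{s-stop}.
\end{enumerate}
\end{algo}

Let us check that the steps can be carried out. Steps~\ref{s-init} and~\ref{s-val} need an invariant half-line of $f^{(\sigma)}$. By Kohlberg's theorem~\cite{Koh}, every polyhedral self-map of $\R^n$ which is nonexpansive in some norm has one. For games this theorem can be avoided, as Proposition~\ref{prop-exist} below shows.

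The functions of $t$ compared in Step~\ref{s-imp} are affine for $t$ large, so any two of them are eventually equal or eventually strictly ordered. Thus a minimizer exists, and any action that replaces $\sigma_k(i)$ is strictly better than it. Since $w^{(k)}$ is invariant by $\fs{k}$, we obtain, for every $i$,
\begin{equation}\label{improve}
\sigma_{k+1}(i)=\sigma_k(i)\qquad\text{or}\qquad \fs{k+1}_i(w^{(k)}(t))<w^{(k)}_i(t+1)\ \text{ for $t$ large}.
\end{equation}
The second case occurs for at least one $i$, because the test of Step~\ref{s-stop} has failed.

By~\eqref{improve}, $w^{(k)}$ is super-invariant by $\fs{k+1}$. So in Step~\ref{s-deg}, $v^{(k)}$ is super-harmonic for $h$, while $v'$ is harmonic, and Lemma~\ref{lem-red} applies. In all cases, $w^{(k+1)}$ is invariant by $\fs{k+1}$.

\subsection{The practical algorithm}\label{sec-prac}

For games, Algorithm~2 of~\cite{ACDG} stores a half-line as a pair $(\eta,v)$, and writes the comparisons ``for $t$ large'' as lexicographic comparisons. This is only a change of notation. The one real difference is in Step~\ref{s-deg}, where $v^{(k+1)}$ is obtained as the solution $x$ of
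\begin{equation}\label{dirichlet}
x_i=v_i^{(k)}\quad(i\in C),\qquad x_i=h_i(x)\quad(i\notin C),
\end{equation}
$C$ being the set of critical nodes of $h$. In Section~\ref{sec-crit}, we define $C$ and prove that $h^\omega(v^{(k)})$ is the only solution of~\eqref{dirichlet}.

\subsection{Convergence of the algorithm}

\begin{lem}\label{lem-dec}
Every iteration of Algorithm~\ref{algo} satisfies $\eta^{(k+1)}\le\eta^{(k)}$. If the iteration is degenerate, then~\eqref{switch} holds with $g=\overline{\fs{k}}$, $h=\overline{\fs{k+1}}$ and $v=v^{(k)}$, and moreover
\[
v^{(k+1)}\le v^{(k)},\qquad v^{(k+1)}\ne v^{(k)}.
\]
\end{lem}
\begin{proof}
The first claim follows from Lemma~\ref{lem-slope}(i), as $w^{(k)}$ is super-invariant by $\fs{k+1}$. At a degenerate iteration, $g$ and $h$ are defined by~\eqref{gbar} with the same slope, so the two cases of~\eqref{improve} give the two cases of~\eqref{switch}. Since $g(v)=v$ and the second case does occur, we have $h(v)\le v$ and $h(v)\ne v$. Finally, $v^{(k+1)}\le h(v)$ by Lemma~\ref{lem-red}.
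\end{proof}

\begin{thm}\label{thm-main}
Let $f$ be of the form~\eqref{min}, for instance the Shapley operator~\eqref{shapley} of a game. Whatever choices are made in Steps~\ref{s-init}, \ref{s-imp} and~\ref{s-val}, the strategies selected by Algorithm~\ref{algo} are pairwise distinct. Hence the algorithm stops after evaluating at most $\prod_i|A_i|$ strategies, and returns a strategy $\sigma$ and a half-line invariant by both $f$ and $f^{(\sigma)}$.
\end{thm}
\begin{proof}
Suppose that $\sigma_s=\sigma_m$ with $s<m$. The slopes $\eta^{(k)}=\chi(\fs{k})$ are nonincreasing and $\eta^{(s)}=\eta^{(m)}$, so the iterations $k=s,\dots,m-1$ are all degenerate. Write $g^{(k)}=\overline{\fs{k}}$ and $u=v^{(s)}$. We claim that
\begin{equation}\label{invariant}
v^{(k)}=\max\sS(g^{(k)},u)\qquad\text{for } s\le k\le m .
\end{equation}
This holds for $k=s$, because $u$ is harmonic for $g^{(s)}$. If it holds for some $k<m$, then Lemmas~\ref{lem-dec} and~\ref{lem-comp} give $\sS(g^{(k+1)},u)=\sS(g^{(k+1)},v^{(k)})$. By Lemma~\ref{lem-red}, the greatest element of the latter set is $v^{(k+1)}$. This proves~\eqref{invariant}.

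Since $g^{(m)}=g^{(s)}$, we deduce from~\eqref{invariant} that $v^{(m)}=v^{(s)}$. But by Lemma~\ref{lem-dec}, $v^{(m)}\le v^{(s+1)}\le v^{(s)}$ and $v^{(s+1)}\neq v^{(s)}$, a contradiction.
\end{proof}

Step~\ref{s-imp} entered the proof only through~\eqref{improve}, with the second case occurring at least once. The theorem therefore remains true for every improvement rule with this property, such as a rule that switches a single state to a strictly better action.

\section{Ingredients of the algorithms: one player games}\label{sec-one}

\subsection{Existence of invariant half-lines}

As noted in~\cite{ACDG}, the evaluation of a strategy can itself be done by policy iteration. This yields the half-lines needed in Steps~\ref{s-init} and~\ref{s-val}, in the spirit of the constructive existence proof of~\cite{CGG}.

\begin{prop}\label{prop-exist}
Let $g_i(x)=\max_{b\in B_i}(P_i^bx+r_i^b)$ for $i\in[n]$, where the sets $B_i$ are finite and nonempty and the vectors $P_i^b$ are stochastic. Then $g$ has an invariant half-line.
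\end{prop}
\begin{proof}
Consider first an affine map $x\mapsto Px+r$, with $P$ stochastic. If $y=(I-P)x$ and $Py=y$, then $P^\ell x=x-\ell y$ is bounded in $\ell$, so $y=0$. By counting dimensions, $\R^n=\ker(I-P)\oplus\operatorname{im}(I-P)$. Write $r=\eta+(I-P)v$ with $P\eta=\eta$. Then $t\eta+v$ is invariant.

In general, the map $x\mapsto-g(-x)$ is of the form~\eqref{min}, and the operators of its strategies are affine. By the first part, Algorithm~\ref{algo} can be run on it. By Theorem~\ref{thm-main}, it returns an invariant half-line $w$ of this map, and then $-w$ is invariant by $g$.
\end{proof}

\subsection{Critical nodes}\label{sec-crit}

Let $h$ be a topical self-map of $\R^n$ with convex coordinates. The subdifferential $\partial h(x)$ is the set of matrices $M$ such that $h(y)-h(x)\ge M(y-x)$ for all $y$. It is nonempty, and the rows of $M$ can be chosen independently of each other. Its elements are stochastic, as one sees by taking $y\le x$ and $y=x\pm1$.

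The arcs of a stochastic matrix $M$ are the pairs $(i,j)$ with $M_{ij}>0$. A \emph{final class} is a strongly connected set of nodes which no arc leaves. Every nonempty set which no arc leaves contains a final class. On a final class $F$, we have the minimum principle
\begin{equation}\label{minprin}
d\ge Md\ \text{ on }F\implies d=Md\ \text{ on }F .
\end{equation}
Indeed, the minimum of $d$ over $F$ propagates along the arcs, so $d$ is constant on $F$.

Fix a harmonic vector $z$ of $h$; in the algorithm, $z=v'$. The set $C$ of \emph{critical nodes} is the union of the final classes of the matrices of $\partial h(z)$. The next result is part of~\cite[Th.~3]{ACDG}, where it is deduced from~\cite{AG}. We prove it directly.

\begin{prop}\label{prop-crit}
Let $h$, $z$ and $C$ be as above, and let $v$ be super-harmonic. Then $h^\omega(v)$ is the only vector $x$ such that $x=v$ on $C$ and $x=h(x)$ outside $C$.
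\end{prop}
\begin{proof}
If $y$ is super-harmonic and $M\in\partial h(z)$, then $y-z\ge h(y)-h(z)\ge M(y-z)$. By~\eqref{minprin}, $h(y)=y$ on the final classes of $M$, and hence on $C$. Applying this to $y=h^\ell(v)$ for all $\ell$, we get $h^\omega(v)=v$ on $C$. So $h^\omega(v)$ is a solution.

Suppose that there are two distinct solutions $x,y$, named so that $d=x-y$ has a positive maximum. The set $D$ where this maximum is attained is disjoint from $C$. Take $M\in\partial h(x)$. On $D$ we have $d=h(x)-h(y)\le Md$, so no arc of $M$ leaves $D$, and $D$ contains a final class $F$ of $M$. On $F$ we have $z-x=h(z)-h(x)\ge M(z-x)$, with equality by~\eqref{minprin}. Thus, for $i\in F$ and $p\in\R^n$,
\[
h_i(p)\ge h_i(x)+M_i(p-x)=h_i(z)+M_i(p-z).
\]
So the rows $M_i$ with $i\in F$ can be completed into a matrix of $\partial h(z)$, of which $F$ is still a final class. Hence $F\subset C$, which contradicts $F\subset D$.
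\end{proof}

\begin{cor}
For a game~\eqref{shapley}, every run of the practical algorithm of Section~\ref{sec-prac} is a run of Algorithm~\ref{algo}. In particular, it satisfies the conclusions of Theorem~\ref{thm-main}.\qed
\end{cor}

\section{An example with a non-conservative improvement}\label{sec-ex}

An example in~\cite[\S6]{ACDG} shows that the algorithm may cycle if Step~\ref{s-deg} is dropped. Here we keep Step~\ref{s-deg} and drop the conservative rule, to show the role of~\eqref{switch}. Let
\[
f(x)=\bigl(\min(x_1,\,x_2-1),\ \min(x_2,\,x_1-1)\bigr).
\]
In each state, the minimizer either stays or moves to the other state. The strategies $\sigma=(\text{move},\text{stay})$ and $\tau=(\text{stay},\text{move})$ have the operators
\[
f^{(\sigma)}(x)=(x_2-1,\,x_2),\qquad f^{(\tau)}(x)=(x_1,\,x_1-1),
\]
both of slope zero. Start from $\sigma$ and $u=v^{(0)}=(-1,0)$. As $f(u)=f^{(\tau)}(u)$, a non-conservative rule may select $\tau$, which gives $v^{(1)}=(-1,-2)$. As $f(v^{(1)})=f^{(\sigma)}(v^{(1)})$, it may then select $\sigma$ again, which gives $v^{(2)}=u-2$. This can go on forever. In the second iteration, the action of state~$2$ is changed on a tie, so~\eqref{switch} fails. The identity~\eqref{invariant} fails with it, since $\max\sS(f^{(\sigma)},u)=u\neq v^{(2)}$.

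The conservative rule selects $(\text{move},\text{move})$ at the first iteration instead, and the algorithm stops with the mean payoff $(-1,-1)$.

\end{document}
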